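\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\thr}{\mathsf{th}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Characteristic Functions Capture the Total Variation Distance\\ Between Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
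Davies, Mazumdar, Pal and Rashtchian bounded the total variation distance between two-component Gaussian mixtures from below by projecting onto a line and comparing characteristic functions. We prove converses for any number $k$ of components, in any dimension, with no assumption on weights, means or separation. If the covariance is shared, the characteristic function bound is tight up to a factor $k^{O(\log k)}$, and one halfspace attains the distance up to a factor of the same form. The factor is polynomial in dimension $O(\log k)$. If the covariances are arbitrary, projections no longer suffice, but one quadratic polynomial does. Both its characteristic function and a single quadratic threshold can attain the distance up to a factor that depends only on $k$.
\end{abstract}

\section{Introduction}

Write $\cN(\mu,\Sigma)$ for the Gaussian on $\R^d$ with mean $\mu$ and positive definite covariance $\Sigma$. A $k$-component mixture is a convex combination $f=\sum_{j=1}^k w_j\,\cN(\mu_j,\Sigma_j)$, which we identify with its density. The total variation (TV) distance
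\[
\|f-f'\|_{\TV}=\sup_{E\subseteq\R^d}\big(f(E)-f'(E)\big)=\tfrac12\|f-f'\|_1
\]
is the advantage of the best test between $f$ and $f'$. For mixtures, the best test is the sign of a sum of up to $2k$ Gaussian densities. These can cancel to high order, which makes the distance hard to analyze.

Davies, Mazumdar, Pal and Rashtchian~\cite{DMPR}, building on~\cite{KMMP}, use a much simpler test. They project onto a line and evaluate the characteristic function at one point. With $C_f(t)=\E_{X\sim f}\,e^{i\ip{t}{X}}$, the two steps amount to the inequality
\begin{equation}\label{eq:easy}
\|f-f'\|_{\TV}\ \ge\ \tfrac12\sup_{t\in\R^d}|C_f(t)-C_{f'}(t)|.
\end{equation}
They obtain explicit lower bounds for two equally weighted components with a shared covariance. They then ask for matching upper bounds on all instances, and for an extension to $k$ components with general weights and variances.

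Behind both questions is the problem of how much is lost by reducing a mixture to one real statistic and one frequency. For general distributions, \eqref{eq:easy} has no converse. We show that for Gaussian mixtures it has a linear converse that is free of the dimension.

\subsection{Results}

Let $\cF_k$ be the set of mixtures of at most $k$ Gaussians on $\R^d$. Let $\cF_k(\Sigma)$ consist of those whose components all have covariance $\Sigma$.

\begin{thm}\label{thm:shared}
There is a factor $L=L(k,d)$ satisfying both
\[
L\le (2k)^{\frac14\log_2k+O(1)}\qquad\text{and}\qquad L\le (2k)^{O(\log(2+d/\log 2k))},
\]
such that for every $\Sigma$ and all $f,f'\in\cF_k(\Sigma)$,
\[
\sup_{t}|C_f(t)-C_{f'}(t)|\ \le\ 2\,\|f-f'\|_{\TV}\ \le\ L\,\sup_{t}|C_f(t)-C_{f'}(t)|.
\]
\end{thm}

So $L$ is quasi-polynomial in $k$ in every dimension, and polynomial when $d=O(\log k)$. Two other simple certificates follow. The first is a quantitative Cram\'er--Wold theorem.

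\begin{cor}\label{cor:half}
Let $f,f'\in\cF_k(\Sigma)$.
\begin{enumerate}
\item[(a)] Some halfspace $H$ has $f(H)-f'(H)\ge\|f-f'\|_{\TV}/(2kL)$.
\item[(b)] The quantity $\sqrt{\det(2\pi\Sigma)}\,\sup_x|f(x)-f'(x)|$ is within a factor $L$ of $2\|f-f'\|_{\TV}$.
\end{enumerate}
\end{cor}

When the covariances differ, no such statement about linear statistics is free of the dimension, even for $k=1$ (Section~\ref{sec:tight}). One might expect that the degree of the statistic must grow with $k$, since distinct mixtures can share $\Omega(k)$ moments. Our second theorem shows that degree two always suffices. Let $\cQ$ be the space of real polynomials of degree at most two on $\R^d$.

\begin{thm}\label{thm:general}
For every $k$ there is a constant $\kappa_k$ such that, for every $d$ and all $f,f'\in\cF_k$,
\[
\|f-f'\|_{\TV}\le\kappa_k\sup_{q\in\cQ}\big|\E_f\,e^{iq}-\E_{f'}\,e^{iq}\big|
\quad\text{and}\quad
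\|f-f'\|_{\TV}\le\kappa_k\sup_{q\in\cQ}\big|f(q>0)-f'(q>0)\big|.
\]
\end{thm}

The two suprema are at most $2\|f-f'\|_{\TV}$, so each determines the distance up to a factor depending only on $k$. A quadratic threshold is the optimal test between two Gaussians. The theorem says that it stays optimal, up to such a factor, between any two mixtures. Our proof does not give an explicit value for $\kappa_k$.

Minimum distance estimation is one of the motivations in~\cite{DMPR}. By Theorem~\ref{thm:general}, it is enough to fit the empirical probabilities of the sets $\{q>0\}$.

\begin{cor}\label{cor:est}
There is an estimator $\hat f\in\cF_k$ which, given $M$ independent samples from any distribution $g$ on $\R^d$, satisfies
\[
\E\,\|\hat f-g\|_{\TV}=O(\kappa_k)\Big(\inf_{f\in\cF_k}\|f-g\|_{\TV}+\frac{d}{\sqrt M}\Big).
\]
\end{cor}

For $M\ge d^2$, the rate $d/\sqrt M$ is optimal already for one Gaussian~\cite{DMR2}. For fixed $k$, the corollary removes the logarithmic factors from the $\widetilde O(kd^2/\eps^2)$ sample bound of~\cite{Ash}. That bound has the better dependence on $k$.

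\subsection{Related Work}

For single Gaussians, the TV distance is known up to absolute constants~\cite{DMR}. Two earlier results on mixtures are closest to ours.

For a shared covariance, Doss, Wu, Yang and Zhou~\cite[Theorem 4.2]{DWYZ} show that the Hellinger distance is comparable to the distance between the first $2k-1$ moment tensors. Their lower bound goes through one-dimensional projections. They require the means to lie in a ball of constant radius, and their constants are at least exponential in $k$. Theorem~\ref{thm:shared} allows arbitrary means and has a quasi-polynomial factor.

For general covariances, Liu and Moitra~\cite{LM} show that $O_k(1)$ Hermite moments determine the TV distance up to logarithmic factors. They assume that the components are well conditioned and not too far apart. We use their generating function, and Lemma~\ref{lem:alg}(a) plays the role of their moment recurrence. Theorem~\ref{thm:general} needs no such assumption and loses no logarithm. It also replaces polynomials of growing degree by one quadratic statistic.

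Robust identifiability theorems such as that of~\cite{Bakshi} pass through the individual components and lose a power of the distance. Regev and Vijayaraghavan~\cite{RV} go from Fourier estimates to $L^2$ and then to $L^1$, for bounded means and with a loss that depends on $d$. Fraiman, Moreno and Ransford~\cite{FMR} prove a qualitative Cram\'er--Wold theorem for Gaussian mixtures with finitely many directions. More recently, Jung and Gao~\cite{JG} compare the TV and Hellinger distances of location mixtures, and Boedihardjo and Xie~\cite{BX} separate two log-concave measures by a quadratic set.

Several of our techniques have precedents. Translation invariance was used to compare norms of univariate exponential sums in~\cite{BE}. Applying an $L^2$ inequality to the powers of a function is a classical way to prove Nikolskii inequalities~\cite{NW}. Bounding all Taylor coefficients of a family by division in the ideal that they generate is the method of Fran\c{c}oise and Yomdin~\cite{FY}.

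\subsection{Tightness of the TV distance bounds}\label{sec:tight}

For $k=2$, Theorem~\ref{thm:shared} gives upper and lower bounds that match up to absolute constants on every instance. For example, \cite{DMPR} leaves open the equally weighted pair with means $\{u,-u\}$ and $\{4u,-2u\}$ and identity covariance. Here $C_f(t)-C_{f'}(t)=e^{-\|t\|^2/2}\big(-i\ip tu+O(\ip tu^2)\big)$, so the distance is $\Theta(\|u\|)$ as $u\to0$.

In general, a loss linear in $k$ is unavoidable for any method based on one projection. Let $k=2d$, let $e_1,\dots,e_d$ be the standard basis, and set
\[
f=\frac1{2d}\sum_{j=1}^d\sum_{\pm}\cN\big((R\pm\eps)e_j,\Id\big),\qquad f'=\frac1d\sum_{j=1}^d\cN(Re_j,\Id).
\]
Let $D(\eps)$ be the TV distance between $\frac12\cN(\eps,1)+\frac12\cN(-\eps,1)$ and $\cN(0,1)$. By Taylor's formula there is $c>0$ with $D(\eps)\le c\eps^2$ and $D(\eps)/\eps^2\to c$ as $\eps\to0$. As $R\to\infty$, we have $\|f-f'\|_{\TV}\to D(\eps)$. On the other hand, the projections on any unit vector $\theta$ are at distance at most $\frac1d\sum_jD(\eps\theta_j)\le c\eps^2/d$.

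Finally, degree two is necessary in Theorem~\ref{thm:general}. By~\cite[Theorem 1.1]{DMR}, the Gaussians $\cN(0,\Id)$ and $\cN(0,(1+d^{-1/2})\Id)$ are at distance $\Theta(1)$, while their projections on any line are at distance $O(d^{-1/2})$.

\subsection{Preliminaries}

Let $\gamma=\cN(0,\Id)$, and let $\|F\|_1$ be the total mass of $|F|$ for a signed measure $F$. For a Gaussian $P$ and a nonzero $q\in\cQ$, the Carbery--Wright inequality~\cite{CW} and hypercontractivity~\cite{Janson} give
\begin{equation}\label{eq:cw}
P\big(|q|\le\eta\|q\|_{L^2(P)}\big)=O(\sqrt\eta),\qquad \|q\|_{L^p(P)}\le(p-1)\|q\|_{L^2(P)}\quad(p\ge2).
\end{equation}

On real polynomials we use the inner product $\ip VW=V(\partial)W(0)$ and its norm $\|\cdot\|$. A \emph{form} is a homogeneous polynomial. A form of degree $m$ can be written as $V(z)=\ip{T}{z^{\otimes m}}$ with $T$ a symmetric tensor. We put $|V|=\|T\|_F$, so that $\|V\|=\sqrt{m!}\,|V|$. Any two forms satisfy
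\begin{equation}\label{eq:bomb}
|VW|\le|V|\,|W|\qquad\text{and}\qquad\|VW\|\ge\|V\|\,\|W\|.
\end{equation}
The first inequality holds because symmetrization is a contraction. The second is Bombieri's inequality~\cite{BBEM}.

The Hermite map $\cH(W)(x)=W(\partial_z)\,e^{\ip zx-\|z\|^2/2}\big|_{z=0}$ is an isometry from polynomials onto a dense subspace of $L^2(\gamma)$. For $w\in\cQ$, the product formula for Hermite polynomials~\cite{Janson} reads
\begin{equation}\label{eq:wick}
\cH(wW)=\cH(w)\cH(W)-\cH(\nabla w\cdot\nabla W)-\tfrac12\cH\big(\tr(\nabla^2w\,\nabla^2W)\big).
\end{equation}

\paragraph{Organization.} Section~\ref{sec:over} outlines both proofs. Section~\ref{sec:shared} treats a shared covariance, and Section~\ref{sec:general} treats arbitrary covariances. The two sections are independent. One algebraic lemma is proved in Appendix~\ref{app}.

\section{Technical Overview}\label{sec:over}

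With identity covariance, both $f-f'$ and its Fourier transform have the form $A(x)e^{-\|x\|^2/2}$, where $A$ is a sum of $n=2k$ exponentials. We must bound the $L^1$ norm of the first by the $L^\infty$ norm of the second. The key observation is that the kernel $A(\frac{x+y}2)$ has rank at most $n$. Its diagonal is $A(x)$, while at two independent Gaussian points it sees $A$ at half the variance. The diagonal of a low-rank kernel is controlled by its Hilbert--Schmidt norm, so we can pass from $L^1$ to $L^2$ at cost $\sqrt n$. Plancherel's theorem then takes us to the Fourier side. Repeating the argument with $A^2,A^4,A^8,\dots$ leads to $L^\infty$. The number of terms of $A^p$ grows only polynomially in $p$, so all steps after the first $\log_2n$ together cost a constant.

With arbitrary covariances the kernel no longer has low rank, and we use Hermite moments. Characteristic functions of quadratics determine the correlation of each moment tensor with products of linear and quadratic forms. For a general tensor, these correlations can all be far smaller than its norm. Our tensors, however, are polynomials in at most $4k$ linear and quadratic forms. The coefficients may be huge and may cancel, so we cannot expand in those forms. We use instead that the gradient of such a polynomial maps every subspace into one of proportional dimension. A second rank argument turns this into a large correlation with a product of possibly different forms (Lemma~\ref{lem:struct}). The rest of the proof shows that components at a positive distance from one another cannot cancel.

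\section{TV Distance of Mixtures with a Shared Covariance}\label{sec:shared}

An \emph{$n$-term exponential sum} is a function $A(x)=\sum_{j=1}^nc_je^{\lambda_j^Tx}$ on $\R^d$, with $c_j\in\C$ and $\lambda_j\in\C^d$. Let $X,Y\sim\gamma$ be independent, and define
\begin{equation}\label{eq:norms}
\|A\|_{(p)}^p=\E\,|A(X/\sqrt p)|^p=\Big(\frac p{2\pi}\Big)^{d/2}\int\big|A(x)e^{-\|x\|^2/2}\big|^p\,dx .
\end{equation}
The function $A(x)e^{-\|x\|^2/2}$ is continuous, bounded and integrable. H\"older's inequality and the usual limit of $L^p$ norms therefore give
\[
\lim_{p\to\infty}\|A\|_{(p)}=\|A\|_{(\infty)}:=\sup_x|A(x)|e^{-\|x\|^2/2}.
\]

\begin{lemma}\label{lem:diag}
Let $K(x,y)=\sum_{j=1}^ru_j(x)v_j(y)$, where $u_j,v_j\in L^2(\gamma)$ are continuous. Then
\[
\E|K(X,X)|\le\sqrt r\,\big(\E|K(X,Y)|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $\gamma$ has full support, the $L^2(\gamma)$ inner product is positive definite on the span of the $u_j$ and on the span of the $v_j$. A singular value decomposition gives $K(x,y)=\sum_j\sigma_j\tilde u_j(x)\tilde v_j(y)$ at every point, with at most $r$ terms, $\sigma_j\ge0$, and both families orthonormal. By Cauchy--Schwarz,
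\[
\E|K(X,X)|\le\sum_j\sigma_j\le\sqrt r\Big(\sum_j\sigma_j^2\Big)^{1/2}=\sqrt r\,\big(\E|K(X,Y)|^2\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:double}
Let $A$ be an $n$-term exponential sum, let $p\ge1$ be an integer, and put $n_p=\binom{n+p-1}{p}$. Then
$\|A\|_{(p)}\le n_p^{1/(2p)}\|A\|_{(2p)}$.
\end{lemma}

\begin{proof}
The power $A^p$ is an $n_p$-term exponential sum. Hence Lemma~\ref{lem:diag} applies, with $r=n_p$, to the kernel $K(x,y)=A^p\big(\frac{x+y}{2\sqrt p}\big)$. On the diagonal, $\E|K(X,X)|=\|A\|_{(p)}^p$. Since $\frac{X+Y}{2\sqrt p}$ has the law of $X/\sqrt{2p}$, we also have $\E|K(X,Y)|^2=\|A\|_{(2p)}^{2p}$.
\end{proof}

\begin{lemma}\label{lem:nik}
For $n\ge2$, every $n$-term exponential sum on $\R^d$ satisfies $\|A\|_{(2)}\le L_0\|A\|_{(\infty)}$, where
\[
L_0\le n^{\frac14\log_2n+O(1)}\qquad\text{and}\qquad L_0\le n^{O(\log(2+d/\log n))}.
\]
\end{lemma}

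\begin{proof}
Applying Lemma~\ref{lem:double} for $p=2,4,8,\dots$ shows that we may take
\[
\log_2L_0\le\sum_{p=2,4,8,\dots}\frac{\log_2n_p}{2p}.
\]
For $p\le n$ we have $n_p\le(2en/p)^p$. These terms contribute at most
\[
\sum_{1\le j\le\log_2n}\tfrac12\big(\log_2n-j+O(1)\big)\le\tfrac14\log_2^2n+O(\log n).
\]
For $p>n$ we have $n_p\le(2ep/n)^n$. These terms contribute at most $\sum\frac n{2p}\log_2\frac{2ep}n=O(1)$. This proves the first bound.

For the second bound, we stop at a power of two $p\ge4$. Since $n_s\le n^s$, each step costs at most $\sqrt n$, and so $\|A\|_{(2)}\le n^{\frac12\log_2p}\|A\|_{(p)}$. By \eqref{eq:norms},
\[
\|A\|_{(p)}^p\le(p/2)^{d/2}\,\|A\|_{(\infty)}^{p-2}\,\|A\|_{(2)}^2 .
\]
Combining the two estimates and using $p-2\ge p/2$, we get $\|A\|_{(2)}\le n^{\log_2p}\,p^{d/p}\|A\|_{(\infty)}$. Take the least $p$ with $p\ge\max(4,d/\log_2n)$. The factor is then at most $n^{2\log_2p}$.
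\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
The first inequality is \eqref{eq:easy}. Both sides are invariant under invertible linear maps, so we may assume $\Sigma=\Id$. Put $n=2k$, write $F=f-f'=\sum_{j=1}^na_j\cN(\mu_j,\Id)$, and define
\[
B(x)=\sum_ja_je^{\ip{\mu_j}x-\|\mu_j\|^2/2},\qquad A(t)=\sum_ja_je^{i\ip{\mu_j}t}.
\]
Then $F(x)=(2\pi)^{-d/2}B(x)e^{-\|x\|^2/2}$ and $C_f(t)-C_{f'}(t)=A(t)e^{-\|t\|^2/2}$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|B\|_{(2)}^2=\pi^{-d/2}(2\pi)^d\int F^2=\pi^{-d/2}\int|C_f-C_{f'}|^2=\|A\|_{(2)}^2.
\end{equation}
Lemma~\ref{lem:double} with $p=1$, followed by Lemma~\ref{lem:nik}, gives
\[
\|F\|_1=\|B\|_{(1)}\le\sqrt n\,\|B\|_{(2)}=\sqrt n\,\|A\|_{(2)}\le\sqrt n\,L_0\,\|A\|_{(\infty)}.
\]
This is the theorem, with $L=\sqrt n\,L_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Both statements are invariant under invertible linear maps, so we keep the notation above. Assume $F\ne0$.

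(a) The supremum $\|A\|_{(\infty)}$ is attained at some $t\ne0$. Let $F^t$ be the image of $F$ under $x\mapsto\ip tx$. Then $\|F^t\|_1\ge\|A\|_{(\infty)}\ge\|F\|_1/L$. The density of $F^t$ is a Gaussian times a real exponential sum with at most $n$ terms, so it has at most $n-1$ zeros by Rolle's theorem. Some interval therefore has mass at least $\|F\|_1/(nL)$ in absolute value. An interval is a difference of two half-lines, so some half-line has at least half of that mass in absolute value. Since $F^t(\R)=0$, we can fix the sign by taking a complement.

(b) The quantity in question is $\|B\|_{(\infty)}$. Lemmas~\ref{lem:double} and~\ref{lem:nik}, applied to $B$, give $\|F\|_1\le L\|B\|_{(\infty)}$. Conversely, Lemma~\ref{lem:diag} with $K(x,y)=B(\frac{x-y}2)$ gives $|B(0)|\le\sqrt n\|B\|_{(2)}$. By \eqref{eq:planch}, translating $F$ does not change the right side. Hence
$\|B\|_{(\infty)}\le\sqrt n\|A\|_{(2)}\le L\|A\|_{(\infty)}\le L\|F\|_1$.
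\end{proof}

\section{TV Distance of Mixtures with Arbitrary Covariances}\label{sec:general}

We need two lemmas about polynomials. The first explains why degree two is enough.

\begin{lemma}\label{lem:struct}
For all $m\ge0$ and $r\ge1$ there is $c(m,r)>0$ such that the following holds in every dimension. Let $V$ be a form of degree $m$ that is a polynomial in $r$ forms $y_1,\dots,y_r$ of degree one or two. Then there are forms $w_1,\dots,w_s$ of degree one or two, with $|w_l|=1$ and degrees adding up to $m$, such that
\[
|\ip V{w_1\cdots w_s}|\ge c(m,r)\,|V|.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, for all $r$ simultaneously. The case $m\le2$ is trivial. Let $m\ge3$, and write $V(z)=\ip T{z^{\otimes m}}$, where we may assume $\|T\|_F=1$. For $b=1,2$, let $T_b$ be the $d^b\times d^{m-b}$ flattening of $T$. The matrix $\rho_b=T_bT_b^T$ is positive semidefinite with trace one. We first bound
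$\delta=\max(\|\rho_1\|_F^2,\|\rho_2\|_F^2)$ from below.

Fix a prime $p\ge2rm3^m$. Take independent vectors $X_{j,a}\sim\gamma$ indexed by $(j,a)\in\{1,\dots,m-1\}\times\mathbb F_p$. For $\alpha,\beta\in\mathbb F_p$, consider the line $S=\{(j,\alpha j+\beta):1\le j\le m-1\}$. There are $p^2$ lines, and any two share at most one point. Let $v_S\in\R^d$ be the contraction of $T$ with the $m-1$ vectors indexed by $S$. Let $\Gamma$ be the Gram matrix of the $v_S$.

By the chain rule, $\nabla V(x)$ lies in the span of the $\nabla y_l(x)$, and each of these is constant or linear in $x$. So as $x$ ranges over the span of all the $X_{j,a}$, the vector $\nabla V(x)=m\,T(\cdot,x,\dots,x)$ stays in a space of dimension at most $rmp$. By polarization, every $v_S$ lies in this space. Thus $\operatorname{rank}\Gamma\le rmp$.

Next we estimate the entries of $\Gamma$. We have $\E\|v_S\|^2=1$. Repeated use of $\E\|BX\|^4\le3\|B\|_F^4$, valid for any matrix $B$, gives $\E\|v_S\|^4\le3^m$. If $S$ and $S'$ are disjoint, then $\E\ip{v_S}{v_{S'}}^2=\|\rho_1\|_F^2$. Suppose they share one vector $X$. Given $X$, the vectors $v_S$ and $v_{S'}$ are independent and have the same second moment matrix $Z$, where
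\[
Z_{aa'}=\sum_{c,c'}(\rho_2)_{ac,a'c'}X_cX_{c'}.
\]
Here $\E Z=\rho_1$, and the variances of the entries of $Z$ add up to at most $2\|\rho_2\|_F^2$. Hence $\E\ip{v_S}{v_{S'}}^2=\E\|Z\|_F^2\le3\delta$. From $(\tr\Gamma)^2\le\operatorname{rank}(\Gamma)\|\Gamma\|_F^2$ we now get
\[
p^4=(\E\tr\Gamma)^2\le rmp\,\big(3^mp^2+3\delta p^4\big).
\]
By the choice of $p$, this gives $\delta\ge1/(6rmp)$.

For a positive semidefinite matrix of trace one, the top eigenvalue is at least the squared Frobenius norm. So some $\rho_b$ has an eigenvalue at least $\delta$. A corresponding unit eigenvector lies in the range of $T_b$ and is therefore symmetric. It defines a form $w$ of degree $b$ with $|w|=1$ and $|w(\partial)V|\ge\sqrt\delta$.

By the chain rule, $w(\partial)V$ is a polynomial in the $y_l$, the $w(\partial)y_l$, and the $(\nabla y_l)^T(\nabla^2w)\nabla y_{l'}$. Apart from constants, these are at most $2r+r^2$ forms of degree one or two. We apply the induction hypothesis to $w(\partial)V$, and conclude with the identity $\ip V{wW}=\ip{w(\partial)V}W$.
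\end{proof}

The second lemma is purely algebraic and does not involve the dimension. Define polynomials $h_m$ by $e^{xt+vt^2}=\sum_mh_m(x,v)t^m$. In the variables $x_1,\dots,x_n,v_1,\dots,v_n$, give $x_j$ weight one and $v_j$ weight two, and let $\mathbf h_m=(h_m(x_j,v_j))_{j\le n}$. For $I\subseteq[n]$, let $\mathbf h_m^I$ be this vector with the entries outside $I$ replaced by zero, and put
\[
\Delta_I=\prod_{j\in I,\ j'\notin I}(x_j+v_j-x_{j'}-v_{j'}).
\]

\begin{lemma}\label{lem:alg}
For every $n$ there are $N$ and $c$ with the following properties.
\begin{enumerate}
\item[(a)] For $m>N$ we have $\mathbf h_m=\sum_{l\le N}R_{m,l}\mathbf h_l$. Here $R_{m,l}$ is a real polynomial, homogeneous of weight $m-l$, and the absolute values of its coefficients add up to at most $c^mm^{-m/2}$.
\item[(b)] For every $I$ and $m$ there are an integer $\beta\ge0$ and real polynomials $S_l$ with $\Delta_I^\beta\,\mathbf h_m^I=\sum_{l\le N}S_l\mathbf h_l$.
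\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. The lemma stays true if $N$ and $c$ are increased, so we may use the same values for every $n'\le n$.

\subsection{Proof of Theorem~\ref{thm:general}}

For a signed measure $F$, define
\[
\|F\|_{\ch}=\sup_{q\in\cQ}\Big|\int e^{iq}\,dF\Big|,\qquad\|F\|_{\thr}=\sup_{q\in\cQ}|F(q>0)|.
\]
Fix $n=2k$ and suppose that the theorem fails. Then there is a sequence of nonzero measures $F=\sum_{j=1}^na_jP_j$, with $P_j=\cN(\mu_j,\Sigma_j)$, along which $\|F\|_{\ch}/\|F\|_1\to0$ or $\|F\|_{\thr}/\|F\|_1\to0$. The dimension may vary along the sequence. We suppress the index and pass to subsequences freely. All limits, and the word \emph{bounded}, refer to this sequence.

\paragraph{Clusters and groups.} Let
\[
D_{jj'}=\big\|\Sigma_j^{-1/2}(\mu_{j'}-\mu_j)\big\|+\big\|\log(\Sigma_j^{-1/2}\Sigma_{j'}\Sigma_j^{-1/2})\big\|_F .
\]
This quantity and the three norms of $F$ are invariant under invertible affine maps. We may assume that each $D_{jj'}$ converges in $[0,\infty]$. The second term is a metric on positive definite matrices~\cite[Chapter 6]{Bhatia}. When it is bounded, the norms $\|\Sigma_j^{-1/2}\cdot\|$ and $\|\Sigma_{j'}^{-1/2}\cdot\|$ agree up to a bounded factor. Hence ``$D_{jj'}\to0$'' and ``$D_{jj'}$ is bounded'' are equivalence relations. We call their classes \emph{clusters} and \emph{groups}, respectively. For $I\subseteq[n]$, write $F_I=\sum_{j\in I}a_jP_j$. In each cluster $I$, choose one component and call it $P_I$.

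In any given affine coordinates, put
\[
\ell_j(z)=\ip{\mu_j}z,\qquad\omega_j(z)=\tfrac12z^T(\Sigma_j-\Id)z,\qquad G_m^I=\sum_{j\in I}a_jh_m(\ell_j,\omega_j).
\]
Since $\int e^{\ip zx-\|z\|^2/2}dP_j(x)=e^{\ell_j(z)+\omega_j(z)}$, we have
\begin{equation}\label{eq:herm}
\int\cH(W)\,dF_I=\ip{G_m^I}W\qquad\text{for every form $W$ of degree $m$.}
\end{equation}

Let $I$ be a cluster, and use coordinates in which $P_I=\gamma$. Then $\eps=\max_{j\in I}\max(|\ell_j|,|\omega_j|^{1/2})$ tends to zero. Eventually $\Sigma_j\prec2\,\Id$ for all $j\in I$, so $u_I=dF_I/dP_I$ lies in $L^2(P_I)$. By \eqref{eq:herm}, its Hermite expansion is $u_I=\sum_m\cH(G_m^I)$. Lemma~\ref{lem:alg}(a), the first inequality in \eqref{eq:bomb}, and the bound $m!\le m^m$ give
\[
\|G_m^I\|\le c^m\eps^{m-N}\sum_{l\le N}\|G_l^I\|\qquad(m>N).
\]
Rescale $F$ so that $\max_I\|u_I\|_{L^2(P_I)}=1$. We may assume that one cluster $I_0$ always attains the maximum. Summing the last display over $m>N$, we find that
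\begin{equation}\label{eq:low}
\text{each $u_I$ is within $o(1)$ in $L^2(P_I)$ of its Hermite part of degree at most $N$.}
\end{equation}
By Cauchy--Schwarz, every measurable set $E$ satisfies
\begin{equation}\label{eq:ui}
|F_I|(E)\le\sqrt{P_I(E)}.
\end{equation}
In particular $\|F\|_1\le n$, so $\|F\|_{\ch}\to0$ or $\|F\|_{\thr}\to0$.

\begin{claim}\label{cl:1}
In both cases, $\|F\|_{\ch}\to0$.
\end{claim}

\begin{proof}
Assume $\|F\|_{\thr}\to0$, and take any sequence $q\in\cQ$. Let $m_I$ and $\sigma_I^2$ be the mean and variance of $q$ under $P_I$. It suffices to show that $\int e^{iq}dF\to0$ along subsequences on which every cluster is either \emph{narrow} ($\sigma_I$ is bounded) or \emph{wide} ($\sigma_I\to\infty$).

We first show that $\int e^{iq}dF_I\to0$ when $I$ is wide. Take $P_I=\gamma$, and let $U$ be the Ornstein--Uhlenbeck operator that multiplies the Hermite part of degree $m$ by $2^{-m}$. By \eqref{eq:low},
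\[
\Big|\int e^{iq}dF_I\Big|\le2^N\|Ue^{iq}\|_{L^2(\gamma)}+o(1).
\]
We have $\|Ue^{iq}\|^2_{L^2(\gamma)}=\E\,e^{i(q(X)-q(X'))}$, where $X,X'\sim\gamma$ are jointly Gaussian with cross-covariance $\frac14\Id$. The variance of $q(X)-q(X')$ is at least $\frac32\sigma_I^2$. After diagonalization, this variable is a constant plus $\sum_s(b_s\xi_s+\lambda_s\xi_s^2)$, with independent standard normals $\xi_s$ and with $\sum_s(b_s^2+2\lambda_s^2)\to\infty$. The expectation above has modulus
\[
\prod_s(1+4\lambda_s^2)^{-1/4}\exp\Big(-\frac{b_s^2}{2(1+4\lambda_s^2)}\Big).
\]
This tends to zero both when $\sum_s\lambda_s^2\to\infty$ and when $\sum_s\lambda_s^2$ is bounded.

Now fix $R>0$. Let $E$ be the union of the intervals $(m_I-R,m_I+R]$ over the narrow clusters, and let $\psi(y)=e^{iy}1_E(y)$. This function is left-continuous and has total variation at most $n(2R+2)$. Hence
\[
\int\psi(q)\,dF=\int F(q>y)\,d\psi(y)\to0 .
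\]
For a wide cluster, \eqref{eq:cw} gives $P_I(q\in E)=O(n\sqrt{R/\sigma_I})\to0$, so $\int\psi(q)\,dF_I\to0$ by \eqref{eq:ui}. For a narrow cluster, Chebyshev's inequality and \eqref{eq:ui} give $|\int(e^{iq}-\psi(q))\,dF_I|\le\sigma_I/R$. Altogether, $\limsup|\int e^{iq}dF|$ is at most a constant times $1/R$, and $R$ is arbitrary.
\end{proof}

From now on we use coordinates in which $P_{I_0}=\gamma$. Let $\cG$ be the group containing $I_0$. For $j\in\cG$, the quantities $\|\mu_j\|$, $\|\log\Sigma_j\|_F$ and $\|\Sigma_j-\Id\|_F$ are bounded.

\begin{claim}\label{cl:2}
$\|F_{\cG}\|_{\ch}\to0$.
\end{claim}

\begin{proof}
Let $J$ be a cluster outside $\cG$, with $P_J=\cN(\mu,\Sigma)$, and let $\lambda_s$ be the eigenvalues of $\Sigma$. The Hellinger affinity of $\gamma$ and $P_J$ equals
\[
\exp\big(-\tfrac14\mu^T(\Id+\Sigma)^{-1}\mu\big)\prod_s\cosh\big(\tfrac12\log\lambda_s\big)^{-1/2}.
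\]
It tends to zero because $\|\mu\|+\|\log\Sigma\|_F\to\infty$. Let $q_J\in\cQ$ be the positive multiple of $\log(d\gamma/dP_J)$ with unit norm in $L^2(\gamma)$. By Markov's inequality, both $\gamma(q_J\le0)$ and $P_J(q_J>0)$ are at most the affinity.

For $0<\eta<1$, fix a smooth function $\chi:\R\to[0,1]$ that has compact support in $(0,\infty)$ and equals one on $[\eta,1/\eta]$. Let $\Psi=\prod_J\chi(q_J)$, the product being over the clusters outside $\cG$. For each of these clusters, $P_J(\Psi\ne0)\to0$. By \eqref{eq:cw} and Chebyshev's inequality, $\limsup\gamma(\Psi\ne1)=O(n\sqrt\eta)$.

For a cluster $I\subseteq\cG$, the divergence $\mathsf{KL}(P_I\|\gamma)$ is bounded, and data processing gives
\[
P_I(\Psi\ne1)\le\frac{\mathsf{KL}(P_I\|\gamma)+\log2}{\log(1/\gamma(\Psi\ne1))}.
\]
By \eqref{eq:ui}, it follows that $\limsup\|\Psi F-F_{\cG}\|_1$ tends to zero with $\eta$.

On the other hand, Fourier inversion of $\chi$ writes $\Psi e^{iq}$ as an integral of the functions $e^{i(q+\sum_Jt_Jq_J)}$ against a fixed integrable function of $(t_J)_J$. So for each fixed $\eta$, Claim~\ref{cl:1} gives $\|\Psi F\|_{\ch}\to0$. Letting $\eta\to0$ proves the claim.
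\end{proof}

\begin{claim}\label{cl:3}
For every $m$, we have $\|G_m^{\cG}\|\to0$.
\end{claim}

\begin{proof}
Call a sequence $q\in\cQ$ \emph{tame} if it is bounded in $L^2(\gamma)$. This means that $q(x)=a+\ip bx+x^TBx-\tr B$, with $B$ symmetric and $|a|,\|b\|,\|B\|_F$ bounded. Under $\cN(\mu,\Sigma)$, the mean and variance of $q$ are
\[
a+\ip b\mu+\mu^TB\mu+\tr(B(\Sigma-\Id))\quad\text{and}\quad\|\Sigma^{1/2}(b+2B\mu)\|^2+2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2 .
\]
Both are bounded for the components in $\cG$. By \eqref{eq:cw} and $\|u_I\|_{L^2(P_I)}\le1$, each moment $\int|q|^p\,d|F_{\cG}|$ is bounded.

Let $q_1,\dots,q_s$ be tame, and put $\varphi(t)=\int e^{i\sum_lt_lq_l}\,dF_{\cG}$ for $t\in\R^s$. The derivatives of $\varphi$ of order $s+1$ are bounded uniformly in $t$, and $\sup|\varphi|\to0$ by Claim~\ref{cl:2}. A mixed finite difference with step $\eta$ shows that $|\partial_1\cdots\partial_s\varphi(0)|$ is at most $(2/\eta)^s\sup|\varphi|$ plus a bounded multiple of $\eta$. Therefore
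\begin{equation}\label{eq:prod}
\int q_1\cdots q_s\,dF_{\cG}\to0 .
\end{equation}

Now let $w_1,\dots,w_s$ be forms of degree at most two with bounded norms. We show by induction on $s$ that $\cH(w_1\cdots w_s)$ is a sum of boundedly many products, each having at most $s$ tame factors. Apply \eqref{eq:wick} with $w=w_1$ and $W=w_2\cdots w_s$. The factor $\cH(w_1)$ is tame. By the Leibniz rule, the last two terms are images under $\cH$ of sums of products of fewer than $s$ forms. The only new factors in these products are
\[
\nabla w_1\cdot\nabla w_l,\qquad\tr(\nabla^2w_1\nabla^2w_l),\qquad(\nabla w_l)^T(\nabla^2w_1)\nabla w_{l'} .
\]
They are forms of degree at most two, and their norms are bounded because the Frobenius norm is submultiplicative. This completes the induction.

When the degrees of the $w_l$ add up to $m$, \eqref{eq:herm} and \eqref{eq:prod} now give $\ip{G_m^{\cG}}{w_1\cdots w_s}\to0$. The form $G_m^{\cG}$ is a polynomial in the at most $2n$ forms $\ell_j,\omega_j$. Choosing the $w_l$ as in Lemma~\ref{lem:struct} proves the claim.
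\end{proof}

\paragraph{The contradiction.} We have $\sum_m\|G_m^{I_0}\|^2=1$. By \eqref{eq:low}, we may assume that $\|G_m^{I_0}\|$ stays away from zero for some fixed $m\le N$. Apply Lemma~\ref{lem:alg}(b) to the index set $\cG$ and its subset $I_0$. Substitute $(x_j,v_j)=(\ell_j,\omega_j)$, multiply the $j$th entry by $a_j$, and sum over $j$. The result is
\begin{equation}\label{eq:final}
G_m^{I_0}\prod_{j\in I_0,\ j'\in\cG\setminus I_0}(\ell_j+\omega_j-\ell_{j'}-\omega_{j'})^\beta=\sum_{l\le N}S_l(\ell,\omega)\,G_l^{\cG}.
\end{equation}
The polynomials $S_l$ are fixed, and the $\ell_j,\omega_j$ have bounded norms. So the right side tends to zero in norm, by \eqref{eq:bomb} and Claim~\ref{cl:3}.

Each factor on the left has norm bounded above and away from zero, since $j$ and $j'$ lie in the same group and in different clusters. We may assume that the norms of all homogeneous parts of the factors converge. Deleting the parts whose norms tend to zero changes the product by $o(1)$. After the deletion, the top-degree part of the product is the product of the top-degree parts. By Bombieri's inequality, its norm stays away from zero. This contradicts \eqref{eq:final} and proves Theorem~\ref{thm:general}.\qed

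\begin{proof}[Proof of Corollary~\ref{cor:est}]
Let $\hat g$ be the empirical measure, and let $\hat f\in\cF_k$ minimize $\|\hat f-\hat g\|_{\thr}$ to within $1/M$. The sets $\{q>0\}$ have VC dimension at most $\dim\cQ=\binom{d+2}2$, so $\E\|\hat g-g\|_{\thr}=O(d/\sqrt M)$ by~\cite[Chapters 3 and 4]{DL}. For every $f\in\cF_k$,
\[
\|\hat f-f\|_{\thr}\le2\|f-\hat g\|_{\thr}+1/M\le2\|f-g\|_{\TV}+2\|\hat g-g\|_{\thr}+1/M .
\]
Apply Theorem~\ref{thm:general} to $\hat f$ and $f$, and then the triangle inequality.
\end{proof}

\section{Conclusion and Open Questions}

The TV distance between two Gaussian mixtures is determined, up to a factor depending only on $k$, by one value of the characteristic function of one real statistic. The statistic can be linear when the covariance is shared, and quadratic in general.

We have not found the exact dependence on $k$. With a shared covariance, the best factor lies between $\Omega(k)$ and $k^{O(\log k)}$. With arbitrary covariances, our argument is by contradiction and gives no rate. It would be interesting to know whether $\kappa_k$ is also quasi-polynomial, which seems to require a substitute for the low-rank kernel of Lemma~\ref{lem:double}. Our proofs also do not provide an efficient way to find the frequency in Theorem~\ref{thm:shared} or to compute the estimator in Corollary~\ref{cor:est}.

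\begin{thebibliography}{99}\small
\bibitem{Ash} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM}, 67(6), 2020.
\bibitem{AM} M.~Atiyah and I.~Macdonald. \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.
\bibitem{Bakshi} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~Kane, P.~Kothari, and S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.
\bibitem{BBEM} B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~Montgomery. Products of polynomials in many variables. \emph{J. Number Theory}, 36, 1990.
\bibitem{Bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{BX} M.~Boedihardjo and Y.~Xie. Mixture and separation of log-concave measures. arXiv:2607.17368.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.}, 134, 2006.
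\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{DMPR} S.~Davies, A.~Mazumdar, S.~Pal, and C.~Rashtchian. Lower bounds on the total variation distance between mixtures of two Gaussians. arXiv:2109.01064.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
\bibitem{DMR2} L.~Devroye, A.~Mehrabian, and T.~Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.}, 14, 2020.
\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang, and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.
\bibitem{FMR} R.~Fraiman, L.~Moreno, and T.~Ransford. A Cram\'er--Wold theorem for mixtures. arXiv:2410.22038.
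\bibitem{FY} J.-P.~Fran\c{c}oise and Y.~Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.}, 146, 1997.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JG} J.~Jung and C.~Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor, and S.~Pal. Algebraic and analytic approaches for parameter learning in mixture models. In \emph{ALT}, 2020.
\bibitem{LM} A.~Liu and A.~Moitra. Learning GMMs with nearly optimal robustness guarantees. arXiv:2104.09665.
\bibitem{NW} R.~Nessel and G.~Wilmes. Nikolskii-type inequalities for trigonometric polynomials and entire functions of exponential type. \emph{J. Austral. Math. Soc.}, 25, 1978.
\bibitem{RV} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. arXiv:1710.11592.
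\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:general}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:alg}(a)]
Introduce new variables $a_1,\dots,a_n$, and put $\tau_m=\sum_ja_jh_m(x_j,v_j)$. By Hilbert's basis theorem, the ideal of $\R[a,x,v]$ generated by all the $\tau_m$ is generated by $\tau_0,\dots,\tau_N$ for some $N$. Fix a monic Gr\"obner basis $b_1,\dots,b_r$ of this ideal for the lexicographic order. Write $b_s=\sum_{l\le N}B_{s,l}\tau_l$.

Assign numbers $\theta_1\gg\theta_2\gg\dots\gg\theta_{3n}\gg1$ to the variables in their order. For a polynomial $V$ with coefficients $V_\alpha$, let $\|V\|_\theta=\sum_\alpha|V_\alpha|\theta^\alpha$. We can fix these numbers so that, in each $b_s$, the lower terms together have at most half the norm of the leading monomial.

Divide $\tau_m$ by the basis. Each step removes the current leading term, say with coefficient $\lambda$ and exponent $\alpha$, and adds a term with coefficient $\lambda$ to one quotient. It lowers the norm of the running remainder by at least $\frac12|\lambda|\theta^\alpha\ge\frac12|\lambda|$. The division ends with remainder zero. Hence $\tau_m=\sum_sQ_sb_s$, where the absolute values of all coefficients of the $Q_s$ add up to at most
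\[
2\|\tau_m\|_\theta\le2n\,\theta_1^{m+1}h_m(1,1).
\]
Taking $t=\sqrt m$ in $h_m(1,1)t^m\le e^{t+t^2}$ gives $h_m(1,1)\le e^{2m}m^{-m/2}$.

Let $R_{m,l}$ consist of the terms of $\sum_sQ_sB_{s,l}$ that do not involve $a$ and have weight $m-l$. The $B_{s,l}$ do not depend on $m$, so the stated coefficient bound holds for a suitable $c$. Each $\tau_l$ is linear in $a$ and homogeneous of weight $l$, so $\tau_m=\sum_{l\le N}R_{m,l}\tau_l$. Comparing the coefficients of each $a_j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}(b)]
Let $\mathcal R=\C[x,v]$, and let $\mathcal M\subseteq\mathcal R^n$ be the submodule generated by $\mathbf h_0,\dots,\mathbf h_N$. By part (a), it contains every $\mathbf h_l$. Consider the ideal $\mathfrak a=\{V\in\mathcal R:V\mathbf h_m^I\in\mathcal M\}$. We show that $\Delta_I$ vanishes on the zero set of $\mathfrak a$. The Nullstellensatz then gives $\Delta_I^\beta\in\mathfrak a$ for some $\beta$, and taking real parts of the coefficients proves the lemma.

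Let $(x^0,v^0)\in\C^{2n}$ be a point at which $\Delta_I\ne0$, and let $\mathfrak m$ be its maximal ideal. Fix $s\ge1$, and let $\lambda=(\lambda_1,\dots,\lambda_n)$ be a $\C$-linear functional on $\mathcal R^n$ that vanishes on $\mathcal M+\mathfrak m^s\mathcal R^n$. Each $\lambda_j$ vanishes on $\mathfrak m^s$, so it is a finite combination of partial derivatives at $(x^0,v^0)$. Hence there are polynomials $\pi_j$ with
\[
\sum_{l\ge0}\lambda_j\big(h_l(x_j,v_j)\big)\,t^l=\pi_j(t)\,e^{x_j^0t+v_j^0t^2}.
\]
These functions add up to zero, because $\lambda(\mathbf h_l)=0$ for all $l$.

Exponentials of distinct polynomials with zero constant term are linearly independent over $\C[t]$. Since $\Delta_I(x^0,v^0)\ne0$, no exponent with $j\in I$ equals one with $j\notin I$. So the functions with $j\in I$ add up to zero on their own. Their coefficient of $t^m$ gives $\lambda(\mathbf h_m^I)=0$.

As $\lambda$ was arbitrary, $\mathbf h_m^I\in\mathcal M+\mathfrak m^s\mathcal R^n$ for every $s$. By Krull's intersection theorem~\cite[Theorem 10.17]{AM}, an element of a finitely generated module that lies in its product with every power of $\mathfrak m$ is annihilated by some element of $1+\mathfrak m$. Applied to $\mathcal R^n/\mathcal M$, this gives an element of $\mathfrak a$ that equals one at $(x^0,v^0)$. So the point is not a zero of $\mathfrak a$, as required.
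\end{proof}

\end{document}
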